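# A Partially Implicit Langevin Scheme Can Be Geometrically Ergodic and Have Cauchy Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial implicit local linearization of Casella, Roberts and Stramer approximates a target $e^{-U}$ by inverting $I+\frac12\theta\delta\nabla^2U$ at each step. If $U$ is not convex, this matrix can be singular on a hypersurface. We ask what the chain does then.

We treat two classes of polynomial potentials of degree $p\ge4$, in any dimension. In the first, the leading form has a positive definite Hessian away from the origin. The second consists of positive non-convex forms that have at most one non-positive Hessian eigenvalue and satisfy a transversality condition. With Gaussian noise, the chain is geometrically ergodic at every step size if $\theta>1/(2p-2)$ and $\theta\ne1/(p-1)$, and it is transient if $\theta<1/(2p-2)$.

In the ergodic range, once the singular set is non-empty, the invariant law has no mean and the ergodic averages converge in distribution to a Cauchy law. In the first class this holds with at most finitely many exceptional step sizes. In the second it happens at every step size. At the same step sizes, the Metropolis adjusted chain is not geometrically ergodic and fails the $\sqrt N$ central limit theorem, with Gaussian or Student noise.

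KEY WORDS: Langevin diffusions; linearly implicit schemes; geometric ergodicity; stable limits; Metropolis-Hastings

AMS Subject Classifications: 60J22, 60F05, 65C30

## 1 Introduction

The Euler discretisation of a Langevin diffusion is transient for light tailed targets (Roberts and Tweedie, 1996), and implicitness is a standard remedy (Mattingly et al., 2002). Casella et al. (2011) analysed several partially implicit schemes in one dimension. For higher dimensions they proposed a *partial implicit local linearization*, which needs only one linear solve per step.

Later multivariate results concern fully implicit schemes, under hypotheses that keep the implicit equation non-singular. Hodgkinson et al. (2021) assume a Lipschitz gradient and restrict the step size according to a lower bound on the Hessian. Li et al. (2025) take small steps and potentials that are strongly convex far from the origin. Dobson et al. (2026) allow every step size and superlinear gradients, for convex potentials. Here we study the linearized scheme when its linear system does become singular.

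### 1.1 The problem

Let $\pi_U\propto e^{-U}$ be a density on $\mathbb R^m$. Fix $\theta,\delta>0$ and put $h=\delta/2$. The scheme, equation (18) of Casella et al. (2011), is

$$L_{n+1}=L_n+J(L_n)^{-1}\big(-h\nabla U(L_n)+\sqrt\delta\,\xi_{n+1}\big),\qquad J=I+\theta h\nabla^2U. \tag{1}$$

The $\xi_n$ are i.i.d. $\mathcal N(0,I)$, except in Section 5. For our potentials the *singular set* $\Sigma=\{\det J=0\}$ is Lebesgue null, so the chain is well defined on $E=\mathbb R^m\setminus\Sigma$. Near $\Sigma$, however, its variance is unbounded. Is the chain still stable, and if so, what do its ergodic averages estimate?

### 1.2 The motivating example

Casella et al. (2011) illustrate (1) with

$$U(x)=2(x_1^4+x_2^4-x_1^2x_2^2). \tag{2}$$

For this target the explicit local linearization is transient (Hansen, 2003). They state, without proof, that (1) is geometrically ergodic when $\theta$ exceeds an unspecified threshold.

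On the coordinate axes the Hessian of (2) has the eigenvalue $-4|x|^2$. Thus $\Sigma$ is non-empty for every $\delta$. It is also unbounded, so the difficulty cannot be confined to a compact set.

We prove the stated ergodicity, with threshold $1/6$ and leaving aside $\theta=1/3$. We also prove that, however small $\delta$ is, $N^{-1}\sum_{n<N}L_n$ has a Cauchy limit law. A short simulation need not reveal this. For their values $\delta=0.1$ and $\theta=0.5$, the set $\Sigma$ is at distance $10\sqrt\delta$ from the mode.

### 1.3 Scope of the paper

Section 2 introduces the two classes of potentials and describes the poles of $J^{-1}$. Section 3 proves geometric ergodicity for these classes, and Section 4 proves the Cauchy limit theorem. Section 5 treats the Metropolis adjusted chain. The drift estimate for an unbounded singular set is in the Appendix.

Several ideas come from earlier work. It is classical that treating multiplicative *noise* implicitly can destroy moments through a random denominator (see Milstein et al., 1998). In (1) the noise is additive, and the denominator depends on the state. Our use of fractional moments of $J^{-1}$, and of a direction in which $J$ is monotone, is borrowed from the theory of random operators (Wegner, 1981; Aizenman and Molchanov, 1993). The blocking argument is standard for stable limits (Davis and Hsing, 1995). Section 5 builds on the observation of Roberts (1999) that long runs of rejections can destroy central limit theorems, and on the regeneration criterion in Bednorz et al. (2008).

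## 2 The Scheme and Its Singular Set

Throughout, $U$ is a polynomial of even degree $p\ge4$ whose leading form $F$ is positive on $\mathbb R^m\setminus\{0\}$. We consider two classes.

**Class $\mathcal A$.** Here $\nabla^2F(x)$ is positive definite for $x\ne0$. The lower order terms are arbitrary.

**Class $\mathcal B$.** Here $U=F$ is not convex and, writing $\Delta=\det\nabla^2U$, the following hold.

- (B1) For $x\neq0$, the matrix $\nabla^2U(x)$ has at least $m-1$ positive eigenvalues.
- (B2) If $\nabla^2U(\omega)e=0$ for unit vectors $\omega,e$, then $\Delta(e)\ne0$, and the real zeros of $t\mapsto\Delta(\omega+te)$ are simple.

Class $\mathcal A$ contains all our one-dimensional potentials, as well as $|x|^4-|x|^2$. It also contains the phase retrieval potentials $\sum_i((a_i\cdot x)^2-y_i)^2$ with at least $2m-1$ vectors $a_i$ in general position.

In the plane (B1) is automatic, because $x\cdot\nabla^2F(x)x=p(p-1)F(x)$. For a planar quartic, (B2) only asks that the zeros of $\Delta$ on the circle be simple. Indeed, in the basis $\omega,e$ we have $U=ax^4+bxy^3+cy^4$, with Hessian determinant $72ax^2y(bx+2cy)-9b^2y^4$. A simple zero at $\omega$ forces $b\neq0$, and hence $\Delta(e)\ne0$.

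For (2) we find $\Delta=-48(2x_1^4-11x_1^2x_2^2+2x_2^4)$, so (2) belongs to $\mathcal B$. In any dimension $m\ge2$, so does $x_1^4+ax_1^2r^2+r^4$, where $r^2=x_2^2+\dots+x_m^2$ and $a>6$. Its eigenvalues orthogonal to the meridian plane are positive, and the planar criterion applies in that plane.

Put

$$\beta=\frac1{\theta(p-1)},\qquad \rho=1-\beta,\qquad b(x)=\beta J(x)x-h\nabla U(x).$$

By Euler's identity $b$ has degree at most $p-2$, and $b(x)=\beta x$ when $U=F$. The scheme becomes

$$L_{n+1}=\rho L_n+W_n,\qquad W_n=J(L_n)^{-1}\big(b(L_n)+\sqrt\delta\,\xi_{n+1}\big). \tag{3}$$

Our stability condition is $0<|\rho|<1$, that is,

$$\theta>\frac1{2(p-1)},\qquad\theta\ne\frac1{p-1}. \tag{4}$$

Let $\Lambda\in[0,\infty]$ be the supremum of the negative parts of the eigenvalues of $\nabla^2U$, and let $\delta_c=2/(\theta\Lambda)$. At a minimiser of $U$ we have $J\ge I$. Hence $\det J$ is a non-zero polynomial, and $\Sigma$ is empty for $\delta<\delta_c$ and non-empty for $\delta>\delta_c$. In class $\mathcal A$ the set $\Sigma$ is compact. In class $\mathcal B$ we have $\delta_c=0$.

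Call $\delta$ *regular* if for every $x\in\Sigma$ there is a unit vector $v$ such that the quadratic form $\partial_vJ(x)$ is positive definite on $\ker J(x)$.

**Lemma 1.** *For given $U$ and $\theta$, all but finitely many $\delta$ are regular. If $U=F$, every $\delta$ is regular.*

PROOF: If $U=F$, the derivative of $J$ at $x$ along $-x$ is $(p-2)(I-J(x))$, which proves the second statement.

In general, partition $\mathbb R^m$ into finitely many semialgebraic manifolds on which the eigenvalues of $\nabla^2U$ are $C^1$ and have constant multiplicities. By the semialgebraic Sard theorem (Bochnak et al., 1998, Chapter 9), the restricted eigenvalues have finitely many critical values. Suppose that $-1/(\theta h)$ is not one of them, and that an eigenvalue $\lambda$ takes this value at $x$.

Choose $v$ tangent to the manifold through $x$ with $\partial_v\lambda>0$. Let $\Pi$ be the spectral projection of $\lambda$. Differentiating $(\nabla^2U-\lambda)\Pi=0$ along the manifold gives $\Pi(\partial_v\nabla^2U)\Pi=(\partial_v\lambda)\Pi$. $\square$

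From now on $c$ and $C$ denote positive constants, which may depend on $U,\theta,\delta$ and on fixed parameters. We write $\langle x\rangle=1+|x|$. A matrix function of a real variable $t$ has a *pole expansion* if it equals

$$\sum_{j}\frac{A_j}{t-t_j}+A_0(t),$$

with at most $m(p-2)$ distinct real poles $t_j$, and with $0<\|A_j\|\le C$ and $\|A_0(t)\|\le C$.

**Lemma 2.**

*(a) Let $\delta$ be regular, let $x_0\in\Sigma$, and let $v$ be the corresponding direction. There is $r\in(0,1)$ such that $J(y+tv)^{-1}$ has a pole expansion on $|t|\le r/2$, with $|t_j|\le r$, uniformly in $|y-x_0|\le r$. For $y$ close to $x_0$ there is a pole close to $0$.*

*(b) If $U\in\mathcal B$, then $J(tz)^{-1}$ has a pole expansion on $[\frac12,2]$, uniformly in $z\in\mathbb R^m$. There is at most one pole, and it lies in $[\frac14,4]$.*

PROOF: (a) The matrix $J(y+tv)$ is a polynomial in $t$ with real symmetric coefficients. For complex $|t|\le2r$ and a unit vector $z\in\mathbb C^m$, it follows that

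$$\operatorname{Im}\big(z^*J(y+tv)z\big)=\operatorname{Im}t\,\big(z^*\partial_vJ(x_0)z+O(r)\big).$$

Take $r$ small. If $z$ is close to the complexified kernel of $J(x_0)$, the right side has modulus at least $c|\operatorname{Im}t|$. For all other $z$ we have $|J(y+tv)z|\ge c$. Hence $\|J(y+tv)^{-1}\|\le C/|\operatorname{Im}t|$.

The poles of this rational function in $|t|\le r$ are therefore real and simple, with bounded residues. After subtracting them we are left with a holomorphic function $A_0$ satisfying $\|A_0(t)\|\le C/|\operatorname{Im}t|$. On $|t|=r$ we have $|t^2-r^2|=2r|\operatorname{Im}t|$. The maximum principle for $(t^2-r^2)A_0(t)$ now bounds $A_0$ on $|t|\le r/2$. The last assertion follows from Hurwitz's theorem applied to $\det J(y+tv)$.

(b) Diagonalise $\theta h\nabla^2U(z)$. The eigenvalues of $J(tz)^{-1}$ are $(1+t^{p-2}\lambda_i)^{-1}$. They are at most 1, except possibly for one of the form $(1-(t/t_1)^{p-2})^{-1}$. If $t_1\in[\frac14,4]$, this equals $-t_1/((p-2)(t-t_1))+O(1)$. Otherwise it is bounded. $\square$

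In particular, for $U\in\mathcal A\cup\mathcal B$ and regular $\delta$,

$$\int_{|x|\le X}\|J(x)^{-1}\|^\alpha\,dx\le C_\alpha X^m\qquad(X\ge1,\ 0<\alpha<1). \tag{5}$$

## 3 Ergodic Properties of the Unadjusted Scheme

### 3.1 Notation and basic definitions

Let $Q$ be the kernel of $L$. Its density is

$$q(x,y)=\frac{|\det J(x)|}{(2\pi\delta)^{m/2}}\,e^{-|\xi|^2/2},\qquad \sqrt\delta\,\xi=J(x)(y-\rho x)-b(x). \tag{6}$$

It is positive and continuous on $E\times\mathbb R^m$. So $L$ is Lebesgue irreducible and aperiodic, and compact subsets of $E$ are small.

We call $V:E\to[1,\infty)$ a *drift function* if its sublevel sets are relatively compact in $E$ and $QV\le\lambda V+C$ for some $\lambda<1$. If a drift function exists, then by Meyn and Tweedie (1993, Theorem 15.0.1) there is a unique invariant law $\pi_\delta$, and

$$\pi_\delta(V)<\infty,\qquad\|Q^n(x,\cdot)-\pi_\delta\|_{TV}\le CV(x)e^{-cn}\quad(x\in E). \tag{7}$$

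### 3.2 Convergence properties

**Lemma 3.** *Let $\rho\ne0$. There is $C_0\ge1$ such that $q+|\nabla_yq|\le Ce^{-|x|^2}$ whenever $|x|\ge C_0\langle y\rangle$. Consequently $q+|\nabla_yq|\le C\langle y\rangle^C$ for all $x,y$.*

PROOF: If $|x|\ge C_0\langle y\rangle$, then (6) gives

$$\sqrt\delta\,x\cdot\xi=\theta h(p-1)\nabla F(x)\cdot(y-\rho x)+O(|x|^{p-1}).$$

Since $\nabla F(x)\cdot x\ge c|x|^p$, we obtain $|\xi|\ge c|x|^{p-1}$ when $C_0$ is large. Both claims now follow from the general bound $q+|\nabla_yq|\le C\langle x\rangle^Ce^{-|\xi|^2/4}$. $\square$

**Lemma 4.** *Let $U\in\mathcal A\cup\mathcal B$ and assume (4).*

1. *For every $\delta>0$ there is a drift function.*
2. *If $\delta$ is regular, there is $\gamma>0$ such that the stationary chain satisfies*

$$\mathbb E\big[|W_0|^\alpha\langle L_0\rangle^\gamma\big]<\infty\qquad\text{for every }0\le\alpha<1. \tag{8}$$

PROOF: Class $\mathcal B$ is treated in the Appendix. Let $U\in\mathcal A$. Outside some ball $K$ we have $J(x)\ge c|x|^{p-2}I$, so the increment in (3) satisfies $|W|\le C(1+|\xi|)$ there.

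Choose $\alpha\in(0,1)$ such that $\|J^{-1}\|^\alpha$ is integrable on $K$. Small $\alpha$ will do, because $\det J$ is a non-zero polynomial. Put $f=1+|x|^\alpha$, $\kappa=|\rho|^\alpha$ and $G=C\mathbf 1_K\|J^{-1}\|^\alpha$. Then $Qf\le\kappa f+G+C$ by (3), and $QG\le C$ by Lemma 3. Hence $V=f+G/\kappa$ is a drift function.

If $\delta$ is regular, (5) allows every $\alpha<1$. Then $\pi_\delta(V)<\infty$ gives (8) with $\gamma=\frac12$. $\square$

**Theorem 1.** *Let $U\in\mathcal A\cup\mathcal B$ and $\delta>0$.*

*(a) Under (4), $L$ is geometrically ergodic. Its invariant density is positive and $C^1$, and satisfies $\pi_\delta(y)+|\nabla\pi_\delta(y)|\le C\langle y\rangle^C$.*

*(b) If $\theta<1/(2p-2)$, then $L$ is transient.*

PROOF: Part (a) follows from Lemmas 3 and 4 and the identity $\pi_\delta(y)=\int q(x,y)\pi_\delta(dx)$.

In (b) we have $\rho<-1$. Let $\omega$ minimise $F$ on the unit sphere. Since $F(x)\ge F(\omega)|x|^p$ with equality at $\omega$, the matrix $\nabla^2F(\omega)$ is positive definite. Thus $|W|\le C(1+|\xi|)$ far out in a double cone about $\pm\omega$.

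With positive probability $|\xi_n|\le n$ for all $n$. Suppose that $L_0$ is near $X\omega$ with $X$ large. On this event, induction shows that

$$\rho^{-n}L_n=L_0+\sum_{k<n}\rho^{-k-1}W_k$$

stays within a fixed distance of $L_0$. Since $q>0$, we get $|L_n|\to\infty$ with positive probability from every starting point. $\square$

## 4 Cauchy Limits for Ergodic Averages

**Theorem 2.** *Let $U\in\mathcal A\cup\mathcal B$, assume (4), and let $\delta>\delta_c$ be regular. There are $\mu\in\mathbb R^m$ and a seminorm $s\not\equiv0$ such that the following hold for every $\tau\in\mathbb R^m$.*

*(a) The invariant law satisfies*

$$\lim_{y\to\infty}y\,\pi_\delta\{x:\tau\cdot x>y\}=\frac{s(\tau)}{\pi(1-|\rho|)}.$$

*In particular it has no mean.*

*(b) From every starting point in $E$,*

$$\lim_{N\to\infty}\mathbb E\exp\Big(i\tau\cdot\frac1N\sum_{n<N}L_n\Big)=\exp\Big(\frac{i\tau\cdot\mu-s(\tau)}\beta\Big).$$

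*If $\nabla\det J\ne0$ on $\Sigma$, as is always the case in class $\mathcal B$, then*

$$s(\tau)=\pi\int_\Sigma\mathbb E\Big|\tau\cdot\operatorname{adj}J(x)\big(\sqrt\delta\,\xi-h\nabla U(x)\big)\Big|\,\frac{\pi_\delta(x)}{|\nabla\det J(x)|}\,d\mathcal H^{m-1}(x). \tag{9}$$

We first prove two lemmas for the stationary chain, under the hypotheses of the theorem. We use the following inequality for real $z_j$, which follows by telescoping:

$$\Big|e^{i\sum z_j}-1-\sum_j(e^{iz_j}-1)\Big|\le\sum_{j<k}|e^{iz_j}-1|\,|e^{iz_k}-1|. \tag{10}$$

**Lemma 5.** *There are $\mu\in\mathbb R^m$ and a seminorm $s\not\equiv0$ such that*

$$\varepsilon^{-1}\big(\mathbb Ee^{i\varepsilon\tau\cdot W_0}-1\big)\to i\tau\cdot\mu-s(\tau)\qquad(\varepsilon\downarrow0).$$

*If $\nabla\det J\ne0$ on $\Sigma$, then $s$ is given by (9).*

PROOF: *One line.* Let $\psi\in C^1(\mathbb R)$ vanish outside $[t_1-4,t_1+4]$. On this interval split $\psi$ into $\psi(t_1)$ and $\psi-\psi(t_1)$. For the first part use symmetry and $\int_{\mathbb R}(1-\cos(1/t))\,dt=\pi$. For the second use $|e^{iz}-1-iz|\le2|z|^{3/2}$. This gives

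$$\frac1\varepsilon\int\big(e^{i\varepsilon a/(t-t_1)}-1\big)\psi\,dt=-\pi|a|\psi(t_1)+ia\ \mathrm{p.v.}\!\int\frac{\psi\,dt}{t-t_1}+O\big(\|\psi\|_{C^1}|a|^{3/2}\varepsilon^{1/2}\big).$$

Now let $w(t)=\sum_ja_j/(t-t_j)+w_0(t)$ have boundedly many poles, each satisfying the support condition above. Suppose that $|a_j|,|w_0|\le B$, where $B\ge1$. We claim that

$$\frac1\varepsilon\int(e^{i\varepsilon w}-1)\psi\,dt\longrightarrow-\pi\sum_j|a_j|\psi(t_j)+i\ \mathrm{p.v.}\!\int w\psi\,dt. \tag{11}$$

It suffices to estimate the cross terms in (10). A term involving $w_0$ has integral $O((\varepsilon B)^{3/2})$. A term involving two poles has integral $O(\varepsilon B)$ by the Cauchy-Schwarz inequality. For fixed distinct poles that integral is $O(\varepsilon^{3/2})$, since at each $t$ one of the two fractions is bounded.

This proves (11). It also shows that the left side is $O(B^2\|\psi\|_{C^1})$ for $\varepsilon\le1$. If there is at most one pole, the error in (11) is $O(B^2\|\psi\|_{C^1}\varepsilon^{1/2})$.

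*Localisation.* Take a smooth partition of unity $\chi_0,\chi_1,\dots$, with $\chi_0=0$ near $\Sigma$. In class $\mathcal A$ it is finite, and each $\chi_j$ with $j\ge1$ is supported in a neighbourhood given by Lemma 2(a). In class $\mathcal B$, $\chi_0$ is supported near the origin and the other $\chi_j$ are dyadic radial cutoffs, supported in $X_j/2\le|x|\le2X_j$. Put

$$\Phi_j(\varepsilon)=\varepsilon^{-1}\mathbb E\big[\chi_j(L_0)(e^{i\varepsilon\tau\cdot W_0}-1)\big].$$

On the support of $\chi_0$ we have $|W|\le C(1+|\xi|)$, so $\Phi_0(\varepsilon)\to i\tau\cdot\mathbb E[\chi_0(L_0)W_0]$.

For $j\ge1$, fix $\xi$ and integrate first along the lines of Lemma 2. Apply (11) with $w=\tau\cdot J^{-1}(b+\sqrt\delta\xi)$, and with $\psi$ equal to $\chi_j\pi_\delta$ times the Jacobian of the coordinates. By dominated convergence $\Phi_j$ has a limit $\Phi_j(0)$.

*Summation in class $\mathcal B$.* Let $X=X_j\ge1$. Each line has at most one pole, so Theorem 1(a) gives

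$$|\Phi_j(\varepsilon)-\Phi_j(0)|\le CX^{k}\varepsilon^{1/2}$$

for some fixed $k$. On the other hand, (8) gives $|\Phi_j(\varepsilon)|\le C\varepsilon^{\alpha-1}X^{-\gamma}$.

Choose $\alpha$ with $(2k+2)(1-\alpha)\le\gamma/2$. The second bound is then at most $CX^{-\gamma/2}$ for $\varepsilon\ge X^{-2k-2}$. By the first bound, $\Phi_j$ varies by at most $C/X$ over smaller $\varepsilon$. Hence $\sum_j\sup_{\varepsilon\le1}|\Phi_j(\varepsilon)|<\infty$, and we may sum the limits.

*The limit.* Its imaginary part is linear in $\tau$. Its real part is minus an integral of absolute values of linear functions of $\tau$, so $s$ is a seminorm. Poles occur on a set of lines of positive measure, $\pi_\delta>0$, and $\xi$ is non-degenerate. Therefore $s\not\equiv0$.

If $\nabla\det J\ne0$ on $\Sigma$, the residue of $J^{-1}$ in direction $v$ is $\operatorname{adj}J/\partial_v\det J$. The area formula and the identity $(\operatorname{adj}J)J=0$ on $\Sigma$ then give (9). $\square$

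**Lemma 6.** *Let $Z_n=\min(1,\varepsilon|W_n|)$, where $0<\varepsilon\le1$. Then $\mathbb EZ_0\le C_\alpha\varepsilon^\alpha$ for every $\alpha\in(0,1)$. Moreover, for some $\sigma\in(0,1)$,*

$$\sup_{j\ge1}\mathbb EZ_0Z_j\le C\varepsilon^{1+\sigma}.$$

PROOF: The first claim follows from (8). Fix a small $\zeta>0$ and let $y$ be large. By (8),

$$\mathbb P(|W_n|>y,\ |L_n|>y^\zeta)\le Cy^{-\alpha-\gamma\zeta}.$$

Next consider the event that $|W_0|,|W_j|>y$ and $|L_0|,|L_j|\le y^\zeta$. For $j=1$ it is empty, by (3). For $j\ge2$, condition on $L_0,\dots,L_{j-1}$. Lemma 3, Markov's inequality and (5) with exponent $\frac12$ bound its probability by

$$Cy^{-1/2+C\zeta}\,\mathbb P(|W_0|>y)\le Cy^{-\alpha-1/2+C\zeta}.$$

Choose $\zeta$ small and then $\alpha$ close to 1. We obtain $\mathbb P(|W_0|>y,|W_j|>y)\le Cy^{-1-2a}$ for some $a>0$, uniformly in $j$. Consequently

$$\mathbb EZ_0Z_j\le Cy^{-1-2a}+2\varepsilon y\,\mathbb EZ_0.$$

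Take $y=\varepsilon^{-1/(1+a)}$ and use the first claim with $\alpha$ close to 1. $\square$

PROOF OF THEOREM 2: (a) For the two-sided stationary chain,

$$L_0=\sum_{k<K}\rho^kW_{-k-1}+\rho^KL_{-K}.$$

Take $K=\lceil C\log(1/\varepsilon)\rceil$ with $C$ large. Since $\mathbb E|L_0|^\gamma<\infty$, the last term changes $\mathbb Ee^{i\varepsilon\tau\cdot L_0}$ by $o(\varepsilon)$. By Lemma 6, the cross terms in (10) contribute $O(K^2\varepsilon^{1+\sigma})$. Lemma 5 and dominated convergence in $k$ now give

$$\varepsilon^{-1}\big(\mathbb Ee^{i\varepsilon\tau\cdot L_0}-1\big)\to\frac{i\tau\cdot\mu}{1-\rho}-\frac{s(\tau)}{1-|\rho|}.$$

So averages of independent copies of $\tau\cdot L_0$ converge to a Cauchy law of scale $s(\tau)/(1-|\rho|)$. The classical convergence criterion for independent sums (Feller, 1971, Chapter XVII) gives the stated tail.

(b) By (7) we may assume stationarity. Since

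$$\beta\sum_{n<N}L_n=\sum_{n<N}W_n+L_0-L_N,$$

it suffices to treat $N^{-1}\sum_{n<N}W_n$. Divide the indices into blocks of length $k=\lfloor N^{\sigma/2}\rfloor$, separated by gaps of length $l=\lceil\log^2N\rceil$.

Discard the gaps and the last incomplete block. By Lemma 6 with $\varepsilon=1/N$, this changes the characteristic function by at most $C(Nl/k+k)N^{-\alpha}$, which tends to 0 for $\alpha$ close to 1. By (7), replacing the blocks by independent copies changes it by at most $CNe^{-cl}$.

By (10) and Lemmas 5 and 6, each block has characteristic function

$$1+\frac kN\big(i\tau\cdot\mu-s(\tau)+o(1)\big)+O(k^2N^{-1-\sigma}).$$

There are $(1+o(1))N/k$ blocks, so the product tends to $e^{i\tau\cdot\mu-s(\tau)}$. $\square$

**Remark 1.** *If $U\in\mathcal A$ and $\delta<\delta_c$, then $|W_n|\le C(1+|\xi_{n+1}|)$ everywhere. Under (4), $\pi_\delta$ then has all moments and the usual central limit theorem holds. The transition at $\delta_c$ is therefore sharp. For the double well $x^4-x^2$ it occurs at $\delta=1/\theta$.*

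The table summarises the results for $U\in\mathcal A\cup\mathcal B$.

| Parameters | Chain $L$ | Averages of $L_n$ |
|---|---|---|
| $\theta<1/(2p-2)$ | transient | not studied |
| (4), $\delta<\delta_c$ | geometrically ergodic | converge, with Gaussian fluctuations |
| (4), regular $\delta>\delta_c$ | geometrically ergodic | Cauchy limit law |

## 5 The Metropolis Adjusted Scheme

### 5.1 Introduction

Let $M$ be the Metropolis-Hastings chain on $E$ with target $\pi_U$ and proposal (1). Its probability of moving from $x$ is

$$a(x)=\int\min\Big\{q(x,y),\frac{\pi_U(y)q(y,x)}{\pi_U(x)}\Big\}\,dy.$$

For their one-dimensional schemes, Casella et al. (2011) preserve geometric ergodicity under this adjustment by using Student noise. We therefore allow the coordinates of $\xi$ to be i.i.d. with any bounded, positive, continuous density, and write $q$ for the resulting proposal density. In this section $U$ need not belong to $\mathcal A\cup\mathcal B$.

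### 5.2 Convergence properties

**Theorem 3.** *Let $U$ be a polynomial of degree $p\ge4$ with positive leading form. Let $\theta>0$, let $\delta>\delta_c$ be regular, and let the noise be as above. Let $\varphi$ be continuous and $\pi_U$-integrable, with $\pi_U(\varphi)=0$ and $\varphi(x_0)\ne0$ for some $x_0\in\Sigma$. Then, for the stationary chain, $N^{-1/2}\sum_{n<N}\varphi(M_n)$ is not tight. In particular $M$ is not geometrically ergodic.*

PROOF: For $x$ near $x_0$, let $u$ be an eigenvalue of $J(x)$ of least modulus. The component of the proposal along its eigenvector has density at most $C|u|$. Also $q(y,x)\le C|\det J(y)|$. Splitting the integral for $a(x)$ at $|y|=\log(1/|u|)$ therefore gives

$$a(x)\le C|u|\log(1/|u|).$$

By Lemma 2(a), every line $y+tv$ passing close enough to $x_0$ meets $\Sigma$ near $x_0$, say at $t=t_1$. On that line $|u|\le C|t-t_1|$. Since $\int_0 dt/(t\log(1/t))=\infty$, every neighbourhood $O$ of $x_0$ satisfies

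$$\int_O\varphi^2\,\frac{1-a}{a}\,d\pi_U=\infty. \tag{12}$$

Take a closed ball $D\subset E$, and take $O$ disjoint from $D$. The ball is one-step small, with minorising law $\nu=\pi_U(\cdot\mid D)$. Split the chain on $D$ and start it from $\nu$. This produces i.i.d. regeneration cycles, with finite mean length $\ell$. Let $Y_1,Y_2,\dots$ be the sums of $\varphi$ over the cycles.

Condition on the first cycle, except for the durations of its sojourns at points outside $D$. These durations are independent and geometric, with variance $(1-a)/a^2$. The expected number of sojourns in $dx\subset D^c$ per cycle is $\ell\,a(x)\pi_U(dx)$. A second moment dominates the mean conditional variance, so (12) gives $\mathbb EY_1^2=\infty$.

Put $T_N=\sum_{n<N}\varphi(M_n)$, and suppose that $T_N/\sqrt N$ is tight under $\pi_U$. It is then tight under $\nu\le C\pi_U$. Given $\varepsilon\in(0,1)$, choose $K$ such that $\mathbb P_\nu(|T_j|>K\sqrt N)\le\varepsilon$ for all $j\le N$ and all $N$. Restarting at the first regeneration time $j$ with $|T_j|>2K\sqrt N$ shows that

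$$\mathbb P_\nu\big(|T_j|>2K\sqrt N\text{ at some regeneration time }j\le N\big)\le\frac{\varepsilon}{1-\varepsilon}.$$

With probability tending to 1 there are at least $N/(2\ell)$ regenerations by time $N$. Hence $k^{-1/2}(Y_1+\dots+Y_k)$ is tight. For i.i.d. variables this forces $\mathbb EY_1^2<\infty$, a contradiction.

Finally, geometric ergodicity would imply the central limit theorem for every bounded $\varphi$ (Meyn and Tweedie, 1993, Chapter 17). $\square$

## 6 Conclusion

For the classes $\mathcal A$ and $\mathcal B$ and under (4), a singular implicit matrix does not prevent geometric ergodicity. Each large jump is undone in logarithmically many steps. At regular step sizes, however, the jumps are frequent enough that the averages of $L_n$ never concentrate. The Metropolis step rejects these jumps, and the resulting holding times destroy the $\sqrt N$ central limit theorem.

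We have not treated the unadjusted chain at $\theta=1/(2p-2)$ or $\theta=1/(p-1)$. Its stability also remains open for non-convex forms that violate (B1) or (B2), and for members of $\mathcal B$ with lower order terms added.

## Appendix: proof of Lemma 4 for class $\mathcal B$

The difficulty is that a large jump may land near $\Sigma$ again, further from the origin. We use a drift function that penalises directions in which $\Sigma$ goes to infinity. We then show that the noise in the step *before* a large jump spreads out the direction of the landing point.

### Preliminaries

Let $\Gamma=\{\Delta=0\}$, a symmetric cone, and let $d(x)=\operatorname{dist}(x,\Gamma)$. Let $u(x)$ be the smallest eigenvalue of $J(x)$, with unit eigenvector $e(x)$. By (B1) the other eigenvalues are at least $1+c|x|^{p-2}$. So a step from $x$ has

$$W=\frac{e(x)\cdot(\beta x+\sqrt\delta\xi)}{u(x)}\,e(x)+w',\qquad|w'|\le C\,\frac{|x|+|\xi|}{\langle x\rangle^2}. \tag{13}$$

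The functions $u-1$ and $\pm e$ are homogeneous, of degrees $p-2$ and $0$. They are real analytic on an open cone containing $\{u\le1\}\setminus\{0\}$. On that cone $\Delta$ is $u-1$ times a positive analytic function.

By (B2) at $t=0$, we have $\nabla\Delta\ne0$ on $\Gamma\setminus\{0\}$. Thus $|\nabla u|\asymp|x|^{p-3}$ in a conical neighbourhood of $\Gamma$, and

$$|u(x)-1|\asymp|x|^{p-3}d(x). \tag{14}$$

We can therefore fix $D_0\ge3/|\rho|$ such that

$$d(x)>D_0\quad\Longrightarrow\quad|W|\le1+|\xi|/|x|. \tag{15}$$

Let $\mathcal P$ be the compact set of pairs of unit vectors $(\omega,e)$ with $\nabla^2U(\omega)e=0$. The two vectors are never parallel. The following hold uniformly on $\mathcal P$.

- (P1) $d(e)\ge c$.
- (P2) $|\Delta(z)|+|\partial_e\Delta(z)|\ge c$ for unit vectors $z$ in the span of $\omega$ and $e$.
- (P3) The real zeros $t_0=0,t_1,\dots$ of $P(t)=\Delta(\rho\omega+te)$ satisfy $c\le|t_j|\le C$ for $j\ne0$, and $d(\rho\omega+te)\ge c\min_j|t-t_j|$ for all $t$.

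The first two follow from (B2) by compactness. For large $|t|$, (P3) follows from (P1). For bounded $t$ we have $|P|+|P'|\ge c$, $|P''|\le C$ and $|P(t)|\le Cd(\rho\omega+te)$. Hence the zeros are uniformly separated, and there is a zero within $C|P(t)|$ of $t$. This proves (P3).

Put $\eta=(1-|\rho|)/2$ and $A=2\beta/\eta$. For $R$ large, define

$$S=\{x:|x|\ge R,\ |u(x)|\le A\}.$$

By (14), $d\le1$ on $S$. For $\frac12\le\alpha<1$ and $0<\gamma\le\frac12$, put

$$f(x)=\frac{\langle x\rangle^{\alpha+\gamma}}{(1+d(x))^\gamma},\qquad G(x)=\mathbb E_x\big[f(L_1);\ |W_0|>\eta|x|\big].$$

We have $\langle x\rangle^\alpha\le f(x)\le\langle x\rangle^2$ and

$$f(z+w)\le\langle w\rangle^2f(z). \tag{16}$$

The choices of $R$ and $\gamma$ below do not depend on $\alpha$.

### Proof of statement 1

*Step 1: small increments.* By (15), for every $x$,

$$1+d(x)\le C_1(1+|\xi|)(1+d(L_1)).$$

On $\{|W_0|\le\eta|x|\}$ we have $|L_1|\le(1-\eta)|x|$. Choose $\gamma$ so small that $(1-\eta)^{1/2}\,\mathbb E(C_1(1+|\xi|))^\gamma<1$. Then, for some $\kappa\in(0,1)$,

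$$Qf\le\kappa f+G+C. \tag{17}$$

*Step 2: $G$ outside $S$.* If $|x|\ge R$ and $x\notin S$, then $\|J(x)^{-1}\|\le1/A$. The event $|W_0|>\eta|x|$ then forces $|\xi|\ge c|x|$, so $G(x)\le C$.

We claim that $G$ is integrable on $\{|x|\le R\}$ when $\gamma$ is small. On this ball it is bounded where $|u|\ge\frac12$. Where $|u|<\frac12$, use (13), (16) and the bound $f(te)\le\langle t\rangle^\alpha d(e)^{-\gamma}$ for unit vectors $e$. They give

$$G(x)\le C|u(x)|^{-\alpha}\,|\Delta(e(x))|^{-\gamma}.$$

The first factor has bounded integrals along rays. The second depends only on $x/|x|$, which ranges over a compact subset of $\Omega=\{z:|z|=1,\ u(z)<1\}$.

The Hessian is positive definite somewhere on the sphere, so each component of $\Omega$ has a boundary point in $\Gamma$. By (P1), the analytic function $\Delta(e(z))$ does not vanish identically on any component. By the Weierstrass preparation theorem, a small negative power of its modulus is integrable on the compact subset. This proves the claim, and we now fix $\gamma$.

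*Step 3: $G$ on $S$.* Call $H:S\to[0,\infty]$ *admissible* if for every $y_0\in S$ there is a function $g\ge0$ such that

$$H(x)\le g(u(x))\ \text{ for }x\in S,\ |x-y_0|\le2,\qquad\int_{-A}^Ag\le C,$$

with $C$ independent of $y_0$. Values on the null set $\Sigma$ are ignored. We show that $G(x)/|x|^\alpha$ is admissible.

Let $X=|y_0|$, and choose $(\omega,e)\in\mathcal P$ with $|y_0-X\omega|\le2$. For $x$ as above, $e(x)=e+O(1/X)$ after a choice of sign. Write (13) as $W=Xt\,e(x)+w'$. Then

$$L_1=X(\rho\omega+te(x))+O(1+|\xi|),\qquad u(x)\,t=\beta\,e\cdot\omega+O\Big(\frac{1+|\xi|}X\Big). \tag{18}$$

If $|t|<\eta/2$, the event $|W|>\eta|x|$ forces $|\xi|\ge X$. This case contributes at most $C$ to $G(x)$.

Suppose that $|t|\ge\eta/2$. For large $R$, (P3) gives

$$1+X\,d(\rho\omega+te(x))\ge c\big(1+X\min_j|t-t_j|\big).$$

Together with (16), this yields

$$f(L_1)\le C(1+|\xi|)^2X^\alpha\Big[(1+|t|)^\alpha+\sum_{j\ne0}\big(X^{-1}+|t-t_j|\big)^{-\gamma}\Big].$$

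By (18) and $|u|\le A$,

$$1+|t|\le\frac{C(1+|\xi|)}{|u|},\qquad|\beta\,e\cdot\omega-t_ju|\le C(1+|\xi|)\big(X^{-1}+|t-t_j|\big).$$

Taking expectations gives $G(x)\le|x|^\alpha g(u(x))$, where

$$g(u)=C|u|^{-\alpha}+C\sum_{j\ne0}|\beta\,e\cdot\omega-t_ju|^{-\gamma}.$$

Since $|t_j|\ge c$ for $j\neq0$, the integral of $g$ over $[-A,A]$ is uniformly bounded.

*Step 4: the preceding step.* We prove that, for admissible $H$, for $0\le k\le2$ and for all $x\in E$,

$$\int_Sq(x,y)|y|^kH(y)\,dy\le C+C\int_{d(z)\le2}q(x,z)|z|^k\,dz. \tag{19}$$

Fix a small $c_0>0$. Call a unit vector $v$ *transversal at $y$* if $|\partial_vu|\ge c_0|y|^{p-3}$ on the ball of radius 2 about $y$. For large $R$, some coordinate vector is transversal at each $y\in S$.

We claim that for $x\in E$ and $y\in S$ at least one of the following holds.

- (i) $q(x,y)\le Ce^{-c|y|^2}$.
- (ii) Some $v$, equal to $e(x)$ or to a coordinate vector, is transversal at $y$ and satisfies $|J(x)v|\le C|y|^{p-3}$.

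Let $\xi$ be the noise that takes $x$ to $y$. By (6), alternative (i) holds whenever $|x|+|y|\le C|\xi|$. By Lemma 3 it also holds if $|x|\ge C_0\langle y\rangle$. So assume that $|x|\le C_0\langle y\rangle$, and let $R_1$ be large.

If $|x|\le R_1$, then (ii) holds with a coordinate vector.

If $d(x)>D_0$, then $|W|\ge|\rho|d(x)-d(y)>2$. By (15) we get $|\xi|>|x|$ and $|y|\le3|\xi|$, so (i) holds.

In the remaining case $|x|>R_1$ and $d(x)\le D_0$. Then $(x/|x|,e(x))$ is within $C/|x|$ of a pair $(\omega,e)\in\mathcal P$. Write $y=\rho x+te(x)+w'$ as in (13). From (P1) and $d(y)\le1$ we get $|t|+|y|\le C(|x|+|\xi|)$. If $|\xi|\ge|x|$, this gives (i).

If instead $|\xi|<|x|$, then $y$ is within distance $C$ of the span of $\omega$ and $e$, and within distance 1 of $\Gamma$. By (P2), $e(x)$ is transversal at $y$ once $R_1$ and $R$ are large. By (14), $|J(x)e(x)|=|u(x)|\le C|x|^{p-3}\le C|y|^{p-3}$. So (ii) holds, and the claim is proved.

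A Gaussian density $\psi$ with standard deviation $\sigma$ satisfies

$$\psi(0)\le e^{1/2}\max(1,\sigma^{-1})\int_{-1}^1\psi.$$

To see this, integrate from 0 towards the mode over a length $\min(1,\sigma)$. The function $t\mapsto q(x,y+tv)$ is a multiple of such a density, with $\sigma=\sqrt\delta/|J(x)v|$.

Put $\tilde q(z)=q(x,z)+e^{-c|z|^2/2}$. Under either alternative we obtain

$$q(x,y)\le C|y|^{p-3}\int_{-1}^1\tilde q(y+tv)\,dt \tag{20}$$

for some $v$ that is transversal at $y$. For fixed $x$, this $v$ is one of $m+1$ vectors.

Let $S_v\subset S$ be the set where $v$ is transversal. If the segment $\{z-tv:|t|\le1\}$ meets $S_v$, then $d(z)\le2$, and $u$ is monotone on the segment with slope at least $c|z|^{p-3}$ in modulus. Admissibility therefore gives

$$\int_{-1}^1(H\mathbf 1_{S_v})(z-tv)\,dt\le C|z|^{3-p}\,\mathbf 1_{\{d(z)\le2\}}.$$

Insert (20) in the left side of (19), substitute $z=y+tv$, and sum over the $m+1$ vectors. This proves (19).

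*Step 5: the drift inequality.* Steps 2 to 4 and Lemma 3 give

$$QG(x)\le C+C\int_{d(z)\le2}q(x,z)|z|^\alpha\,dz.$$

On $\{d\le2\}$ we have $|z|^\alpha\le C\langle z\rangle^{-\gamma}f(z)$. Hence $QG\le\varepsilon Qf+C_\varepsilon$ for every $\varepsilon>0$. Put $V=f+G/\kappa$. By (17),

$$QV\le(1+\varepsilon/\kappa)\,Qf+C\le(\kappa+\varepsilon)V+C.$$

Take $\varepsilon<1-\kappa$. The function $V$ is finite on $E$ and tends to infinity with $|x|$. As $x$ approaches a point of $\Sigma$, we have $|W|\to\infty$ in probability, so $G(x)\to\infty$. Thus $V$ is a drift function.

### Proof of statement 2

It suffices to take $\alpha\ge\frac12$, because $\pi_\delta(f)<\infty$ already gives $\mathbb E\langle L_0\rangle^\gamma<\infty$. We must show that $\langle x\rangle^\gamma\,\mathbb E_x|W_0|^\alpha$ is $\pi_\delta$-integrable.

Outside $S\cup\{|x|\le R\}$ it is at most $Cf(x)$. This follows from (15) when $d(x)>D_0$, and from $\|J^{-1}\|\le1/A$ when $d(x)\le D_0$.

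On $\{|x|\le R\}$ it is integrable by (5), because Lemma 3 bounds the density of $\pi_\delta$ there.

On $S$ it is at most $C|x|^{\alpha+\gamma}|u(x)|^{-\alpha}$. Apply (19) with $H=|u|^{-\alpha}$ and $k=\alpha+\gamma$, and integrate against $\pi_\delta(dx)$. By invariance, the integral over $S$ is at most $C+C\pi_\delta(f)<\infty$. $\square$
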